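# Why Gaussian Matching Stores Whole Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear code of limited rank can give each direction to one Gaussian source block or share it among several. The exact finite allocation theorem of Anonymous (2026) says that contrastive matching never shares: every optimal code consists of leading directions of separate blocks, selected by their marginal gains. We give a shorter proof of the full theorem, including the description of all optimal codes. Its main step concerns one scalar coordinate. Two integrations by parts and the Cauchy–Schwarz inequality show that the matching gain is strictly convex in the squared correlation, under any positive prior on the candidate index. The chain rule carries this convexity to each coordinate of a code. After rank is given a price, the coordinates can be rounded one at a time. The proof needs no log-concavity, mixed derivatives or Schur convexity.

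## 1 Introduction

Contrastive matching scores a representation by how well it identifies a related observation in a list of $K$ candidates (van den Oord et al., 2018). One list can yield at most $\log K$ nats (Poole et al., 2019). When several requests depend on the same code, this ceiling affects how storage should be divided among them.

Consider two independent standard Gaussians $Y_1,Y_2$ and a code of rank one. A later request concerns a noisy copy of $Y_j$ with probability $p_j$, and that copy has squared correlation $a_j$ with $Y_j$. Storing $\sqrt t\,Y_1+\sqrt{1-t}\,Y_2$ earns
$$p_1\psi(ta_1)+p_2\psi((1-t)a_2),$$
where $\psi(u)$ is the matching gain at squared correlation $u$. The ceiling suggests that an intermediate $t$ might be best. In fact $\psi$ is strictly convex, so only $t=0$ or $t=1$ can be optimal. We show that a version of this one-variable argument settles every dimension and rank.

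Gaussian analyses of contrastive learning have studied subspace recovery in mixtures (Bansal et al., 2025) and low-rank linear encoders (Baptista et al., 2025). The allocation theorem for finite candidate lists is due to Anonymous (2026, Theorems 3 and 7), whose proof is the only earlier one we know. That proof identifies convexity in squared correlations as the essential property. It establishes this convexity in the full vector experiment using Prékopa's theorem (Prékopa, 1973), and then applies the information Hessian of Payaró & Palomar (2009) and majorization. We keep its reduction to canonical correlations, its use of posterior variances and pair moments, and its argument for diminishing gains. Replacing a budget by a price is the classical method of Everett (1963) and Fox (1966).

Our new ingredient is a scalar inequality that holds for unequal candidate probabilities. We also measure the rank used by a canonical direction as a ratio of eigenvalues, so that one trace inequality handles the orientation of the code. No result of Anonymous (2026) is assumed.

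## 2 Choosing a subspace before the request is known

The source $Y$ consists of independent blocks $Y^{(j)}\sim\mathcal N(0,\mathrm{Id}_{n_j})$. Request $j$ occurs independently of the source with probability $p_j>0$. Its target is
$$X^{(j)}=A_j^{1/2}Y^{(j)}+(\mathrm{Id}-A_j)^{1/2}N^{(j)},$$
where $N^{(j)}$ is independent standard Gaussian noise. The symmetric matrix $A_j$ has eigenvalues $1>a_{j1}\ge\dots\ge a_{jn_j}>0$. A *leading subspace* of dimension $k$ in block $j$ is the span of orthonormal eigenvectors with eigenvalues $a_{j1},\dots,a_{jk}$.

The code is $Z=QY$, with $\operatorname{rank}Q\le R$ for an integer $0\le R\le\sum_jn_j$. A candidate list $Z_{1:K}$ holds $Z$ at an independent uniform position $L$ and independent copies of $Z$ elsewhere. The Bayes matching gain for request $j$ is $I(L;X^{(j)},Z_{1:K})$. Adding predictive information with weight $\lambda$ gives the objective
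$$F(Q)=\sum_jp_j\big\{I(L;X^{(j)},Z_{1:K})+\lambda I(X^{(j)};Z)\big\}.$$

Write $B_j(k)$ for the matching gain on request $j$ when the code stores a leading $k$-dimensional subspace of that block, with $B_j(0)=0$. Put $m(a)=-\frac12\log(1-a)$, and define the marginal gains
$$g_{jk}=p_j\{B_j(k)-B_j(k-1)+\lambda m(a_{jk})\}.$$

**Theorem 1 (Exact finite allocation; Anonymous, 2026).** *Let $K\ge2$ and $0\le\lambda<\infty$. The gains $g_{jk}$ are positive and strictly decreasing in $k$. The maximum of $F$ is the sum $F^*$ of the $R$ largest gains. A code is optimal if and only if its rowspace is $\bigoplus_jS_j$, where $S_j$ is a leading subspace of dimension $k_j$ in block $j$, $\sum_jk_j=R$, and the gains $g_{jk}$ with $k\le k_j$ are the $R$ largest, with ties resolved arbitrarily.*

In particular, every optimal code has rank $R$. By telescoping, the optimal counts are exactly the maximizers of $\sum_jp_j\{B_j(k_j)+\lambda\sum_{k\le k_j}m(a_{jk})\}$ subject to $\sum_jk_j=R$.

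## 3 One coordinate at a time

Observing some coordinates of a candidate list changes the probabilities of the positive position. We therefore study one coordinate under an arbitrary prior $q=(q_1,\dots,q_K)$ with positive entries. Let $L\sim q$, and let $W_1,\dots,W_K,N$ be independent standard Gaussians, independent of $L$. For $0\le u<1$, define
$$O(u)=\big(W_1,\dots,W_K,\ \sqrt u\,W_L+\sqrt{1-u}\,N\big),\qquad \psi_q(u)=I(L;O(u)).$$

**Lemma 2 (Convexity under every prior).** *For every $K\ge2$ and every positive prior $q$, the function $\psi_q$ is strictly increasing and strictly convex on $[0,1)$.*

Appendix A proves the lemma. By the chain rule, it makes the objective strictly convex in each squared canonical correlation $u_{jk}$ separately. The ratios $t_{jk}=u_{jk}/a_{jk}$ lie in $[0,1]$ and sum to at most $R$. Charging a suitable price for their sum leaves a maximization over a cube, where a separately strictly convex function can be maximal only at a vertex. Appendix B gives these steps and the equality case.

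**What the scalar statement saves.** The earlier curvature proof needs a pair density to be even, and it obtains this symmetry from equal index weights. It must therefore keep all coordinates in the calculation. Lemma 2 allows unequal weights, so the other coordinates can be conditioned away. Table 1 compares the resulting arguments.

Table 1: **Steps that differ between the two proofs.** Both use canonical correlations, the first two derivatives of scalar Gaussian-channel information, and Fan's trace principle.

| Step | Anonymous (2026) | This proof |
|---|---|---|
| Curvature | Vector change of variables, Prékopa's theorem, a moment comparison, two noise identities, Cauchy–Schwarz and a quadratic root bound | One scalar identity and Cauchy–Schwarz |
| Zero correlations | Separate calculation with Gershgorin's bound | Continuity |
| Mixed derivatives | Vector-channel information Hessian | Not needed |
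| Orientation of the code | Schur convexity and majorization for matrix products | One trace inequality |
| Removing fractions | Pairwise transfers at fixed total rank | Rounding single coordinates |

## 4 Conclusion

Exact finite allocation follows from the convexity of one scalar channel, provided that convexity is proved for every positive prior on the index. The remaining steps are the chain rule, a trace inequality and a price on rank. They determine both the optimal value and all optimal subspaces.

## Supporting material

Besides elementary information theory and linear algebra, the appendices use three published facts.

- **Derivatives of information** (Guo et al., 2005; 2011, Corollary 1). Let $\xi$ take finitely many real values, let $T=\sqrt s\,\xi+N$ with independent standard Gaussian $N$, and put $V=\operatorname{Var}(\xi\mid T)$. For $s>0$, the first two derivatives of $I(\xi;T)$ in $s$ are $\frac12\mathbb EV$ and $-\frac12\mathbb EV^2$.
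- **Gaussian integration by parts** (Stein, 1981). If $W$ is a standard Gaussian vector and $h$ is continuously differentiable, with $h$ and $\nabla h$ of polynomial growth, then $\mathbb E[W_bh(W)]=\mathbb E[\partial_bh(W)]$.
- **Fan's principle** (Fan, 1949). For a symmetric matrix $M$ and an orthogonal projector $\Pi$ of rank $k$, $\operatorname{tr}(M\Pi)$ lies between the sums of the $k$ smallest and the $k$ largest eigenvalues of $M$. It equals the latter exactly when the range of $\Pi$ is spanned by eigenvectors for the $k$ largest eigenvalues.

## A Curvature of a single coordinate

*Proof of Lemma 2.* For $0<u<1$, put $s=u/(1-u)$ and $T=\sqrt s\,W_L+N$. The candidates $W$ are independent of $L$, and $T$ depends on $L$ only through $W_L$. Hence $\psi_q(u)=I(W_L;T\mid W)$. Define
$$\pi_b=P(L=b\mid W,T),\qquad e_b=W_b-\sum_i\pi_iW_i,\qquad V=\sum_b\pi_be_b^2 .$$
Thus $V$ is the posterior variance of $W_L$, and $V>0$ almost surely. We will show that
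$$6\,\mathbb EV\ge(4+3s)\,\mathbb EV^2. \tag{1}$$

For a pair of candidates $b<c$, write
$$d=W_b-W_c=e_b-e_c,\qquad \sigma=e_b+e_c,\qquad \delta=\pi_b-\pi_c .$$
For any function $f$ of the pair, put $\langle f\rangle=\sum_{b<c}\pi_b\pi_cf_{bc}$. Let $V_4=\sum_b\pi_be_b^4$. Expanding and using $\sum_b\pi_be_b=0$ gives
$$\langle d^2\rangle=V,\qquad \langle d^4\rangle=V_4+3V^2,\qquad \langle\sigma^2d^2\rangle=V_4-V^2. \tag{2}$$

**Integration by parts gives an exact identity.** Let $\varphi$ be the standard normal density and set $\ell_b(x)=q_b\varphi(x-\sqrt s\,W_b)$. Given $W$, the density of $T$ is $\sum_i\ell_i$, and at $T=x$ we have $\pi_b=\ell_b/\sum_i\ell_i$. Writing $\partial_b$ for the derivative in $W_b$,
$$\partial_b\ell_b=-\sqrt s\,\partial_x\ell_b,\qquad \partial_x\pi_b=\sqrt s\,\pi_be_b .$$
Fix a pair $b<c$ and let
$$\Gamma(W)=\mathbb E[\pi_b\pi_c\mid W]=\int\frac{\ell_b\ell_c}{\sum_i\ell_i}\,\mathrm dx .$$
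The integrand depends on $W_b$ only through $\ell_b$, and its derivative in $\ell_b$ is $\pi_c-\pi_b\pi_c\in[0,1]$. We may therefore differentiate under the integral and integrate by parts in $x$ without boundary terms:
$$\partial_b\Gamma=\sqrt s\int\ell_b\,\partial_x(\pi_c-\pi_b\pi_c)\,\mathrm dx=s\,\mathbb E[\pi_b\pi_c(e_c-\pi_b\sigma)\mid W].$$
Subtracting the same formula with $b$ and $c$ exchanged gives
$$(\partial_b-\partial_c)\Gamma=-s\,\mathbb E[\pi_b\pi_c(d+\delta\sigma)\mid W].$$

Gaussian integration by parts gives $\mathbb E[d\cdot h]=\mathbb E[(\partial_b-\partial_c)h]$. Take $h=d^3\Gamma$. The growth condition holds because $0\le\Gamma\le1$ and every $|e_i|$ is at most $2\|W\|$. Since $(\partial_b-\partial_c)d=2$,
$$\mathbb E[\pi_b\pi_cd^4]=6\,\mathbb E[\pi_b\pi_cd^2]-s\,\mathbb E[\pi_b\pi_c(d^4+\delta\sigma d^3)].$$
Summing over pairs yields
$$6\,\mathbb EV=\mathbb E\langle d^4\rangle+s\,\mathbb E\langle d^4+\delta\sigma d^3\rangle. \tag{3}$$

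**Both terms have pointwise lower bounds.** By (2),
$$\langle d^4\rangle-\langle\sigma^2d^2\rangle=4V^2, \tag{4}$$
so $\langle d^4\rangle\ge4V^2$. Also $\delta^2\le\sum_i\pi_i^2=1-2\langle1\rangle$. Cauchy–Schwarz then gives
$$\langle d^4\rangle-\langle\delta^2d^4\rangle\ge2\langle1\rangle\langle d^4\rangle\ge2\langle d^2\rangle^2=2V^2. \tag{5}$$
Since $\delta\sigma d^3\ge-\frac12(\sigma^2d^2+\delta^2d^4)$, averaging (4) and (5) shows that
$$\langle d^4+\delta\sigma d^3\rangle\ge3V^2 .$$
Inserting both lower bounds in (3) proves (1).

**The variance bound gives convexity.** Apply the derivative formulas for each fixed $W$ and average. The bound $V\le\|W\|^2$ justifies differentiating under this average and shows that $\psi_q$ is continuous at zero. Since $\mathrm ds/\mathrm du=(1+s)^2$,
$$\psi_q'(u)=\tfrac12(1+s)^2\,\mathbb EV>0,$$
and, by (1),
$$\psi_q''(u)=\tfrac12(1+s)^3\{2\,\mathbb EV-(1+s)\,\mathbb EV^2\}\ge\tfrac16(1+s)^3\,\mathbb EV^2>0. \qquad\square$$

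## B Proof of the allocation theorem

### B.1 From a code to its coordinates

Let $L$ be uniform. For $u\in[0,1)^n$, let $O_k$ be a copy of $O(u_k)$, all copies sharing $L$ but using independent candidates and noise. Define
$$\Psi(u)=I(L;O_1,\dots,O_n),\qquad G(u)=\Psi(u)+\lambda\sum_km(u_k).$$
Both functions are symmetric, and deleting a zero entry changes neither.

Let $q$ be the posterior of $L$ given all observations except $O_k$. Its entries are positive, and its law does not depend on $u_k$. The observations are independent given $L$, so the chain rule reads
$$\Psi(u)=\Psi(u_{-k})+\mathbb E\,\psi_q(u_k). \tag{6}$$
The function $m$ is increasing and convex. Lemma 2 therefore shows that *$G$ is strictly increasing and strictly convex in each coordinate separately.*

The objective depends only on the rowspace of $Q$, so take its rows orthonormal. Let $P=Q^\top Q$ be the projector onto the rowspace, and let $P_j$ be its $j$th diagonal block. Both $X^{(j)}$ and $Z$ are standard Gaussian vectors. Their cross-covariance $C_j$ satisfies
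$$C_jC_j^\top=U_j:=A_j^{1/2}P_jA_j^{1/2}.$$
Let $u_j=(u_{j1}\ge\dots\ge u_{jn_j})$ list the eigenvalues of $U_j$. A singular value decomposition of $C_j$ rotates target and code into independent scalar pairs with squared correlations $u_{jk}$. Unpaired coordinates are independent noise and carry no information. Hence
$$F(Q)=\sum_jp_jG(u_j). \tag{7}$$

If the rowspace is a direct sum of leading subspaces of dimensions $k_j$, then $u_j=(a_{j1},\dots,a_{jk_j},0,\dots,0)$. Thus $B_j(k)=\Psi(a_{j1},\dots,a_{jk})$, every gain $g_{jk}$ is positive, and such a code has value
$$\sum_jp_jG(a_{j1},\dots,a_{jk_j})=\sum_j\sum_{k\le k_j}g_{jk}. \tag{8}$$

### B.2 The upper bound and its equality case

The case $R=0$ is immediate, so assume $R\ge1$.

**A code determines a point of the cube.** Put $t_{jk}=u_{jk}/a_{jk}$. Since $0\preceq P_j\preceq\mathrm{Id}$, we have $0\preceq U_j\preceq A_j$. Monotonicity of ordered eigenvalues gives $0\le t_{jk}\le1$.

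Write $U_j=\sum_k(u_{jk}-u_{j,k+1})\Pi_k$, where $\Pi_k$ projects onto the first $k$ eigenvectors of $U_j$ and $u_{j,n_j+1}=0$. Fan's principle gives $\operatorname{tr}(A_j^{-1}\Pi_k)\ge\sum_{i\le k}1/a_{ji}$. Summing with the nonnegative weights $u_{jk}-u_{j,k+1}$ gives a case of the trace inequality of Ruhe (1970):
$$\sum_kt_{jk}\le\operatorname{tr}(A_j^{-1}U_j)=\operatorname{tr}P_j,\qquad\text{and so}\qquad \sum_{j,k}t_{jk}\le\operatorname{rank}Q\le R. \tag{9}$$

**A price replaces the budget.** Let $\theta>0$ be the $R$th largest gain, so that $F^*=\theta R+\sum_{j,k}[g_{jk}-\theta]_+$. On the whole cube $0\le t_{jk}\le1$, define
$$\Lambda(t)=\sum_jp_jG(a_{j1}t_{j1},\dots,a_{jn_j}t_{jn_j})-\theta\sum_{j,k}t_{jk}.$$
Consider a vertex with $k_j$ ones in block $j$. By symmetry and monotonicity of $G$, moving these ones to the first $k_j$ positions cannot lower $\Lambda$. By (8), the value at that vertex is at most
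$$\sum_j\sum_{k\le k_j}(g_{jk}-\theta)\le\sum_{j,k}[g_{jk}-\theta]_+=F^*-\theta R .$$

The function $\Lambda$ is strictly convex in each coordinate. Replacing a fractional coordinate by the better of $0$ and $1$ therefore strictly increases it, and repeating this step reaches a vertex. Thus $\Lambda\le F^*-\theta R$ on the cube, with strict inequality away from the vertices. For the point $t$ of any code, (7) and (9) now give
$$F(Q)=\Lambda(t)+\theta\sum_{j,k}t_{jk}\le F^* .$$

**Equality determines the rowspace.** Suppose $F(Q)=F^*$. Then $t$ is a vertex and $\sum_{j,k}t_{jk}=R$. Let $k_j$ count its ones in block $j$. Every inequality in (9) is tight, so $\operatorname{rank}Q=R$ and $\operatorname{tr}P_j=k_j$.

The ordered vector $u_j$ has exactly $k_j$ nonzero entries, and each of them satisfies $u_{jk}=a_{jk}$. Consequently
$$\operatorname{rank}P_j=\operatorname{rank}U_j=k_j,\qquad \operatorname{tr}(A_jP_j)=\operatorname{tr}U_j=a_{j1}+\dots+a_{jk_j}.$$
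The eigenvalues of $P_j$ lie in $[0,1]$ and its rank equals its trace, so $P_j$ is a projector. By Fan's principle, its range $S_j$ is a leading subspace.

Each $v\in S_j$, viewed in the full source space, satisfies $v^\top Pv=\|v\|^2$ and so belongs to the rowspace. The dimensions $k_j$ sum to $R$, so the rowspace equals $\bigoplus_jS_j$. By (8), its $R$ gains sum to $F^*$ and must be the $R$ largest. Conversely, (8) shows that every code of this form has value $F^*$.

### B.3 Why the bound is attained

It remains to prove that gains strictly decrease within a block. This step follows Anonymous (2026, Appendix D.1.3), with Lemma 2 supplying the comparison between qualities.

Fix a block and drop its index. Let $O_k$ have squared correlation $a_k$, put $\mathcal H=(O_1,\dots,O_{k-1})$, and let $q$ be the posterior of $L$ given $\mathcal H$. Equation (6) gives $B(k)-B(k-1)=\mathbb E\,\psi_q(a_k)$. Expanding $I(L,O_k;O_{k+1}\mid\mathcal H)$ in both orders gives
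$$B(k+1)-B(k)=I(L;O_{k+1}\mid\mathcal H,O_k)=\mathbb E\,\psi_q(a_{k+1})-I(O_k;O_{k+1}\mid\mathcal H).$$
The first term on the right is at most $\mathbb E\,\psi_q(a_k)$.

The subtracted information is positive. To see this, multiply the first candidate in $O_k$ by its target coordinate. Given $L$, this product has mean $\sqrt{a_k}\,\mathbf 1\{L=1\}$. The products formed from $O_k$ and $O_{k+1}$ therefore have covariance $\sqrt{a_ka_{k+1}}\,q_1(1-q_1)>0$ given $\mathcal H$.

Since also $m(a_{k+1})\le m(a_k)$, the gains strictly decrease. Any choice of the $R$ largest gains thus takes an initial segment of each block, and by (8) the corresponding leading subspaces attain $F^*$. This completes the proof of Theorem 1. $\square$

### B.4 Directions without signal

Anonymous (2026, Appendix D.1.4) also allows singular $A_j$, and the same proof covers that extension. Restrict each $A_j$ to its range, and let $P_j$ be the compression of $P$ to that range. The discarded target coordinates are independent noise, so (7) still holds. So does (9), because $\sum_j\operatorname{tr}P_j\le\operatorname{rank}Q$. For $R\le\sum_j\operatorname{rank}A_j$, Theorem 1 follows with only the positive eigenvalues counted.

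For larger $R$, the relation $U_j\preceq A_j$ and strict monotonicity of $G$ show that a code is optimal exactly when $U_j=A_j$ for every $j$. This says that every $P_j$ is the identity, or equivalently that the rowspace contains $\bigoplus_j\operatorname{range}A_j$.
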